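# Quasi-Optimality of the Randomized Complex SVD with Small Oversampling for Linear Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized complex SVD (rcSVD) computes a symplectic basis of size $2k$ from $l=k+p$ columns of a subsampled randomized Fourier transform (SRFT). For general matrices this sketch needs $l\gtrsim k\log k$, yet very small values of $p$ are observed to work on Hamiltonian snapshots. We show that the dynamics can remove the obstruction. Consider snapshots on equidistant time grids from linear Hamiltonian systems that are power bounded or of wave type. Suppose that each trajectory has at least $l(l/p)^3$ steps, up to logarithmic factors, a stability constant and a power of $1/\varepsilon$. Then, outside an event of probability $\varepsilon$, the expected squared projection error of the unmodified rcSVD is at most $(1+\varepsilon)(1+k/p)$ times that of the complex SVD. This holds for every $p\ge1$. The factor $1+k/p$ is that of a dense complex Gaussian sketch, and without power iterations it cannot be lowered on this class of snapshots.

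## 1 Introduction

Hamiltonian models of waves and mechanical structures are often too large for repeated simulation. Model order reduction (MOR) replaces them by small models, and projecting onto a symplectic subspace keeps the small model Hamiltonian. The complex SVD (cSVD) [4] constructs such a subspace from snapshots and is optimal among symplectic bases with orthonormal columns [5]. Randomized versions that lower its cost were developed in [1, 2, 3].

Herkert, Buchfink, Haasdonk, Rettberg and Fehr [1] proved that the rcSVD with an SRFT is quasi-optimal. For $n$ snapshots, their constant is $(1+\sqrt{1+6n/l})^2$, and they require
$$l\ge4\big(\sqrt k+\sqrt{8\log(kn)}\big)^2\log k .$$
In their wave experiment, this choice can make the rcSVD slower than the cSVD, while $p=5$ already gives good bases. Their analysis treats the snapshot matrix as an arbitrary matrix. We therefore ask: *does the SRFT need less oversampling because the snapshots lie on Hamiltonian trajectories?*

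For arbitrary matrices, the order $k\log k$ is necessary [6, Remark 11.2]. It also appears in the results for Hadamard sketches [7, 8]. Yang [10] recently removed the logarithm by rerandomizing the Hadamard transform, which gives subspace embeddings with a multiple of $k$ columns. A dense complex Gaussian sketch attains the factor $1+k/p$ for every $p\ge1$, which is sharp in the worst case [9]. See [11] for a geometric study of when other sketches reach Gaussian accuracy. The universality principle of [12] applies to sums of independent matrices such as an SRFT sketch, but its error terms do not resolve singular values of order $p/l$ for bounded $p$. We know of no bound with the factor $1+k/p$ for the plain SRFT on trajectory data.

The contributions of this work are:

1. We bound the ridge leverage score of every snapshot of a power-bounded or wave-type linear system in terms of the number of time steps. For wave-type systems, the bound does not involve the condition number of the stiffness matrix.
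2. We prove that sufficiently small leverage scores give the SRFT the factor $(1+\varepsilon)(1+k/p)$ outside an event of probability $\varepsilon$. For fixed $\varepsilon$ and fixed stability constant, and up to logarithmic factors, trajectories of length $k$ allow $p$ to be any fixed fraction of $k$. Trajectories of length $k^4$ allow $p=1$.
3. We show that, without power iterations, the factor $1+k/p$ is sharp already for uncoupled harmonic oscillators.

Section 2 introduces the setting. Section 3 treats the leverage scores, and Section 4 contains the error bounds. Sharpness is shown in Section 5, and Section 6 concludes.

## 2 Structure-Preserving MOR

### 2.1 Hamiltonian Systems and Snapshots

Consider $\dot x=\mathbb J_{2N}H(\mu)x$ with the canonical Poisson matrix $\mathbb J_{2N}$ and a symmetric matrix $H(\mu)$. A one-step method with constant step size produces a trajectory $x_t=A^tx_0$, $t=0,\dots,n_t-1$, where $n_t\ge2$. The snapshot matrix $X_s=[Q_s;P_s]\in\mathbb R^{2N\times n}$ collects finitely many such trajectories, with its columns in any order. The parameter, step size and initial value may differ between trajectories.

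**Definition 1.** The snapshots have *stability constant* $\kappa$ if each trajectory satisfies one of the following conditions.

- (a) *Power bounded:* $\|A^t\|_2^2\le\kappa$ for all $t\in\mathbb Z$.
- (b) *Wave type:* $H=\operatorname{blkdiag}(S,I_N)$ with $S\succeq0$, the map $A$ is the exact flow or the implicit midpoint rule, and $\kappa\ge128(1+\log_2n_t)$.

If $H\succ0$ and the integrator conserves energy, then (a) holds with $\kappa=\operatorname{cond}(H)$. For unitary Schrödinger dynamics it holds with $\kappa=1$. The wave equation in [1] satisfies (b) for every mesh width and step size.

### 2.2 Symplectic Basis Generation with the cSVD and the rcSVD

Let $X_c=Q_s+\mathrm iP_s$ have singular values $\sigma_1\ge\sigma_2\ge\dots$. A matrix $U\in\mathbb C^{N\times k}$ with orthonormal columns defines the ortho-symplectic basis
$$\mathcal A(U)=\begin{pmatrix}\operatorname{Re}U&-\operatorname{Im}U\\ \operatorname{Im}U&\operatorname{Re}U\end{pmatrix}.$$
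Its squared projection error on $X_s$ equals $\|X_c-UU^HX_c\|_F^2$ [1]. The cSVD attains the minimum
$$T:=\sum_{j>k}\sigma_j^2 .$$
We assume throughout that $k,p\ge1$, $l=k+p\le n$ and $T>0$.

An SRFT is a matrix $\Omega=\sqrt{n/l}\,DFR$. Here $D=\operatorname{diag}(d_t)$ has independent entries uniform on the unit circle, $F=(n^{-1/2}\omega^{th})_{t,h}$ with $\omega=e^{-2\pi\mathrm i/n}$, and $R$ selects $l$ columns uniformly without replacement.

**Algorithm 1** (rcSVD [1]). *Input:* $X_s$, $k$, $p$ and a number $q\ge0$ of power iterations.

1. Draw an SRFT $\Omega$ and form $Y=X_c(X_c^HX_c)^q\Omega$.
2. Compute the left factor $U_Y$ of a thin SVD of $Y$.
3. Compute the $k$ leading left singular vectors $U_B$ of $U_Y^HX_c$.
4. Return $\mathcal A(U_YU_B)$.

Let $e_{\rm proj}$ be the squared projection error of the output. Steps 2–4 find the best rank-$k$ approximation within the range of $U_Y$ [1, 19]. Hence
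$$T\le e_{\rm proj}\le\|X_c-\hat X\|_F^2\quad\text{if }\operatorname{rank}\hat X\le k\text{ and }\operatorname{range}\hat X\subseteq\operatorname{range}Y.\tag{1}$$

## 3 Leverage Scores of Hamiltonian Snapshots

For a Gram matrix $G\succeq0$ and $\lambda>0$, define the ridge leverage scores and the log-determinant
$$\tau_t(G)=\big(G(G+\lambda I)^{-1}\big)_{tt},\qquad L(G)=\log\det(I+G/\lambda).$$
The Schur complement formula gives
$$\frac1{1-\tau_t(G)}=\min\{z^H(I+G/\lambda)z:\ z_t=1\}.\tag{2}$$
Thus $\tau_t$ can only grow if $G$ is increased or other snapshots are deleted. The function $L$ is subadditive, satisfies $L(aG)\le aL(G)$ for $a\ge1$, and decreases on passing to a principal submatrix.

The next lemma moves one snapshot through all positions of a time window. Shift arguments of this kind are known for Fourier-sparse signals [13, 14]. Using determinants gives a bound that also holds at the ends of the trajectory.

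**Lemma 1.** Let $G$ be the Gram matrix of one trajectory and let $m=\lfloor n_t/2\rfloor$. Extend the trajectory to $t\in\mathbb Z$, and let $G_a$ be the Gram matrix of $x_a,\dots,x_{a+m-1}$. If $G_a\preceq G_*$ for all $|a|\le n_t$, then $\tau_t(G)\le L(G_*)/m$ for every $t$.

*Proof.* Let $t\ge m-1$, and let $D_j$ be the $j$-th leading principal minor of $I+G_*/\lambda$, with $D_0=1$. For $1\le j\le m$, restrict $z$ in (2) to the indices $t-j+1,\dots,t$. Their Gram matrix is the leading $j\times j$ block of $G_{t-j+1}$. Therefore $(1-\tau_t)^{-1}\le D_j/D_{j-1}$. Multiplying over $j$ gives
$$m\tau_t\le-m\log(1-\tau_t)\le\log D_m=L(G_*).$$
For $t<m-1$, use the indices $t,\dots,t+j-1$ and the trailing blocks of $G_{t+j-m}$. ∎

**Proposition 1.** If the snapshots have stability constant $\kappa$, then for every $\lambda>0$,
$$\max_t\tau_t(X_c^HX_c)\le\frac{6\kappa}{n_t}\sum_j\log\Big(1+\frac{\sigma_j^2}\lambda\Big).$$

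*Proof.* First consider the real Gram matrix of one trajectory. In case (a), we may take $G_*=\kappa G_0$.

In case (b), diagonalize $S$ by applying the same orthogonal matrix to positions and momenta. This leaves the Gram matrix unchanged. Each mode then evolves by a $2\times2$ matrix with determinant one and trace $2\cos\theta$, $\theta\in[0,\pi]$. Hence each row $u$ of the trajectory satisfies $u(t+1)+u(t-1)=2\cos\theta\,u(t)$, and
$$u(a+i)=\frac{\sin(\theta(h-a))}{\sin(\theta h)}\,u(i)+\frac{\sin(\theta a)}{\sin(\theta h)}\,u(h+i).$$
For $\theta\in\{0,\pi\}$, the coefficients are understood as limits.

Put $\varphi=\min(\theta,\pi-\theta)$, and choose the largest power of two $h\le m$ with $\varphi h\le\pi/2$. Then $|\sin(\theta h)|\ge2\varphi h/\pi$. If $\varphi h>\pi/4$, both coefficients have modulus at most $2$. Otherwise $2h>m$, so $|a|,|h-a|\le5h$, and both have modulus at most $5\pi/2<8$. Applying the Cauchy–Schwarz inequality and summing over the rows gives
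$$G_a\preceq G_*:=128\Big(G_0+\sum_{h=1,2,4,\dots\le m}G_h\Big).$$
This sum involves at most $1+\log_2n_t$ windows, all of which lie inside the trajectory.

Finally, let $G_c=X_c^HX_c$. Then $G_c\preceq G_c+\overline{G_c}=2X_s^TX_s$. Deleting all other trajectories and applying Lemma 1 yields
$$\tau_t(G_c)\le\frac{L(2G_*)}m\le\frac{\kappa L(2X_s^TX_s)}m\le\frac{2\kappa L(G_c)}m .$$
The claim follows from $m\ge n_t/3$. ∎

## 4 Quasi-optimality for the rcSVD with Small Oversampling

The proof has three steps. We first show that most sampled frequencies are nearly uncorrelated on the dominant right singular subspace. Integration by parts in the phases then gives the Gaussian error constant outside a small exceptional subspace. A few reserved columns recover this subspace. All selections of columns occur only in the analysis.

Below, $C$ and $c$ denote positive absolute constants, whose values may change.

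### 4.1 Concentration Results

We recall three results on random matrices.

**Lemma 2** ([15, 16]). Let $X_j\succeq0$ be finitely many random $d\times d$ matrices with $\|X_j\|_2\le a$.

1. If the sequence is adapted and $\|\sum_j\mathbb E[X_j\mid\text{past}]\|_2\le\nu$ almost surely, then $\|\sum_jX_j\|_2\le2\nu+2a\log(d/\delta)$ with probability at least $1-\delta$.
2. If the $X_j$ are independent and $\sum_j\mathbb EX_j\succeq\frac34\nu I$, then $\sum_jX_j\succeq\frac12\nu I$ with probability at least $1-de^{-\nu/(24a)}$.

These are forms of the matrix Freedman and Chernoff inequalities.

**Lemma 3** ([15]). Let $A_t\in\mathbb C^{d_1\times d_2}$ satisfy $\|\sum_tA_tA_t^H\|_2\le\nu$ and $\|\sum_tA_t^HA_t\|_2\le\nu$. For independent random signs $\xi_t$,
$$\mathbb P\Big\{\Big\|\sum_t\xi_tA_t\Big\|_2\ge u\Big\}\le(d_1+d_2)e^{-u^2/(2\nu)}.$$

The same bound holds for independent uniform phases, since their law is invariant under sign changes.

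**Lemma 4** (consequence of [17]). Let $V$ have $n$ rows, orthonormal columns and squared row norms at most $\tau$. Let $F_{\mathcal S}$ consist of the columns of $F$ indexed by $\mathcal S$. For $\beta\ge1$,
$$\mathbb E\max_{|\mathcal S|\le n/\beta}\|V^HDF_{\mathcal S}\|_2^2\le C(\tau+\beta^{-1}\log^4n).$$

*Proof.* For a symmetric set $\mathcal M$ of matrices and a vector $\xi$ of random signs, [17, Theorem 1.4] implies
$$\mathbb E\sup_{M\in\mathcal M}\|M\xi\|_2^2\le C\Big(\sup_{M\in\mathcal M}\|M\|_F^2+\gamma_2(\mathcal M,\|\cdot\|_2)^2\Big),$$
where $\gamma_2$ is Talagrand's functional. Condition on $D$ and take $M_z=V^HD\operatorname{diag}(Fz)$, where $z$ ranges over the unit vectors with at most $n/\beta$ nonzero entries. Then $\|M_z\|_F^2\le\tau$ and $\|M_z-M_{z'}\|_2\le\|F(z-z')\|_\infty$. By [17, Section 4], the $\gamma_2$ functional of these vectors in the latter metric is at most $C\beta^{-1/2}\log^2n$. Since $D\operatorname{diag}(\xi)$ has the law of $D$, the claim follows. ∎

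### 4.2 Analysis of the Sketch

From now on, let $\tau_0=\max_t\tau_t(X_c^HX_c)$ for $\lambda=T/l$. In this subsection, $\varepsilon$ is smaller than a suitable absolute constant and
$$\tau_0\le\frac{\varepsilon^{20}(p/l)^3}{2\log^{12}n}.\tag{3}$$
We scale the data so that $T=l$, and set
$$b=\frac l{\varepsilon p},\quad\tau=\frac{2\tau_0}\varepsilon,\quad\eta=\frac{\varepsilon^7}{\log^5n},\quad\zeta=\varepsilon\eta,\quad s=\frac{\eta p^2}{l^2},\quad p_1=\lfloor\varepsilon p\rfloor,\quad p'=p-3p_1 .$$
Assumption (3) gives
$$\tau\le\frac{\varepsilon^3\zeta^2(p/l)^3}{\log^2n},\qquad\tau b\le\frac{\varepsilon^2\zeta^2(p/l)^2}{\log^2n}.\tag{4}$$
The leverage scores sum to at least $\|X_c\|_F^2/(\sigma_1^2+T/l)\ge1$, so $\tau_0\ge1/n$. Consequently, $n$ is large and $\varepsilon,\zeta,s\ge1/n$.

**Splitting the matrix.** After a unitary transformation from the left and the addition or removal of zero rows, we may write $X_c=\Sigma\hat V^H\in\mathbb C^{n\times n}$. Call an index $j$ dominant if either $j\le k$ and $\sigma_j^2>\varepsilon$, or $j>k$ and $\sigma_j^2>b$. The dominant indices are $1,\dots,r$ for some $r\le k+p_1$. With $k'=\min(k,r)$,
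$$\sum_{j>k'}\sigma_j^2\le(1+\varepsilon)l.\tag{5}$$
If $r=0$, every basis has error at most $(1+\varepsilon)T$. We therefore assume $r\ge1$.

Let $V$ contain the first $r$ columns of $\hat V$, and let $X_2$ contain the last $n-r$ rows of $X_c$, so that $X_2V=0$. Denote the columns of $V^H$, $X_2$ and $W=[V^H;X_2]$ by $v_t$, $y_t$ and $w_t$. Since $\sum_j\frac{\sigma_j^2}{\sigma_j^2+1}|\hat V_{tj}|^2\le\tau_0$, we have
$$\|v_t\|^2\le\tau,\quad\|y_t\|^2\le\tau b,\quad\|w_t\|^2\le2\tau b,\quad\|W\|_2^2\le b,\quad\|W\|_F^2\le3l.\tag{6}$$

**Sampling the frequencies.** Put $f_h=(d_t\omega^{th})_t$, so that $n^{-1}\sum_hf_hf_h^H=I$. Draw $h_1,\dots,h_l$ independently and uniformly modulo $n$. Completing their distinct values at random to an $l$-subset produces the sample of the SRFT. We may thus assume that every $f_{h_j}$ lies in the range of $\Omega$. The last $p_1$ frequencies are reserved for Section 4.3.

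**Lemma 5.** With probability at least $1-C\varepsilon$, the first $l-p_1$ frequencies determine a set $\mathcal J\subseteq\{1,\dots,l-p_1\}$ of size $r+p'$ with the following property. Define
$$g_t=(l^{-1/2}\omega^{-th_j})_{j\in\mathcal J},\qquad\delta_t(P)=g_t^HPg_t-\operatorname{tr}(P)/l .$$
Then, for all matrices $P$ and $\Lambda$ of matching sizes,
$$\Big|\sum_t\delta_t(P)\,w_t^H\Lambda v_t\Big|\le\frac{\zeta p}l\|P\|_F\|\Lambda\|_F,\qquad\Big|\sum_t\delta_t(P)\|y_t\|^2\Big|\le\frac{\zeta p}{\sqrt l}\|P\|_F.\tag{7}$$

*Proof.* For a sequence $z$, write $\hat z(h)=\sum_tz_t\omega^{th}$. Then
$$\Big|\sum_t\delta_t(P)z_t\Big|=\frac1l\Big|\sum_{i\ne j}P_{ij}\hat z(h_i-h_j)\Big|\le\frac{\|P\|_F}l\Big(\sum_{i\ne j}|\hat z(h_i-h_j)|^2\Big)^{1/2}.\tag{8}$$
For $z_t=\|y_t\|^2$, extend the last sum to all $i\ne j\le l-p_1$. By Parseval's identity, its mean is at most $l^2\sum_t\|y_t\|^4\le2l^3\tau b$. Markov's inequality and (4) give the second bound in (7), for every $\mathcal J$, with probability at least $1-2\varepsilon^2$.

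For the first bound, let $\phi_h$ be the vectorization of $\sum_t\omega^{th}v_tw_t^H$. By (8), it suffices to show
$$\Big\|\sum_{i\ne j\in\mathcal J}\phi_{h_i-h_j}\phi_{h_i-h_j}^H\Big\|_2\le\zeta^2p^2.\tag{9}$$
For uniform $h$, (6) gives
$$\mathbb E\phi_h\phi_h^H=\sum_t\overline{w_tw_t^H}\otimes v_tv_t^H\preceq\tau bI,\qquad\mathbb E\|\phi_h\|^2\le3\tau l .$$

Put $a=\varepsilon\zeta^2p^2/\log^2n$, and call an ordered pair $i\ne j$ bad if $\|\phi_{h_i-h_j}\|^2>a$. The expected number of bad pairs is at most $3\tau l^3/a\le3\varepsilon^2p$. With probability at least $1-3\varepsilon$, there are therefore at most $p_1$ of them. Delete one index from each bad pair. At least $l-2p_1\ge r+p'$ indices remain, and we let $\mathcal J$ consist of the first $r+p'$.

Now set $\Gamma(h)=\phi_h\phi_h^H\mathbf 1\{\|\phi_h\|^2\le a\}$ and $\Xi_j=\sum_{i<j}\Gamma(h_i-h_j)$. Given $h_j$, the summands of $\Xi_j$ are independent. Lemma 2, with $d\le n^2$ and $\delta=n^{-2}$, shows that
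$$\max_j\|\Xi_j\|_2\le a_1:=2l\tau b+8a\log n$$
with probability at least $1-1/n$.

Given $h_1,\dots,h_{j-1}$, each difference $h_i-h_j$ is uniform, so the conditional mean of $\Xi_j$ is at most $l\tau bI$. Apply Lemma 2 again, now to the adapted sequence $\Xi_j\mathbf 1\{\|\Xi_j\|_2\le a_1\}$. With total failure probability at most $2/n$,
$$\Big\|\sum_j\Xi_j\Big\|_2\le2l^2\tau b+8a_1\log n\le C\varepsilon\zeta^2p^2 .$$
The pairs $i>j$ are treated in the same way. Since $\mathcal J$ contains no bad pair, (9) follows. ∎

Fix frequencies for which (7) holds. The phases are independent of this choice. Let $\Omega_0=(l^{-1/2}f_{h_j})_{j\in\mathcal J}$ and
$$Z_1=V^H\Omega_0=\sum_td_tv_tg_t^H,\qquad Z_2=X_2\Omega_0=\sum_td_ty_tg_t^H .$$
For $u>0$, define
$$R_u=(Z_1Z_1^H+uI)^{-1},\qquad K_u=Z_1^HR_u,\qquad P_u=u(Z_1^HZ_1+uI)^{-1},$$
and put $\rho_u=\operatorname{tr}R_u$ and $\psi_u=\|Z_2K_u\|_F^2$. The SVD of $Z_1$ gives
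$$\|P_u\|_F^2\le\operatorname{tr}P_u=p'+u\rho_u,\qquad\|R_u\|_F^2\le\rho_u/u,\qquad\|K_u\|_F^2\le\rho_u.\tag{10}$$

The next lemma uses integration by parts for resolvents, a standard method of random matrix theory [18], here applied on the unit circle.

**Lemma 6.** With the expectation taken over the phases,
$$\mathbb E\rho_s\le(k+C\varepsilon l)\frac lp,\qquad\mathbb E\psi_s\le(k+C\varepsilon l)\frac lp .$$

*Proof.* **Two identities.** Let $d=e^{\mathrm i\theta}$ be uniform and let $\Phi$ be smooth. The equation $\mathbb E\,\partial_\theta(\bar d\,\Phi)=0$ reads
$$\mathbb E[\bar d\,\Phi]=\mathbb E[\partial_d\Phi-\bar d^{\,2}\partial_{\bar d}\Phi].$$
Fix $u\in\{s,s/2\}$ and omit this index. The required Wirtinger derivatives are
$$\partial_{d_t}K^H=Rv_tg_t^HP,\qquad\partial_{\bar d_t}K^H=-K^Hg_tv_t^HK^H,$$
$$\partial_{d_t}P=-Kv_tg_t^HP,\qquad\partial_{\bar d_t}P=-Pg_tv_t^HK^H .$$
Apply the formula to each term of
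$$\operatorname{tr}(RZ_1Z_1^H)=\sum_t\bar d_t\,v_t^HK^Hg_t,\qquad Q:=\operatorname{tr}(Z_2PZ_2^H)=\sum_t\bar d_t\,y_t^HZ_2Pg_t .$$
This yields
$$\mathbb E\operatorname{tr}(RZ_1Z_1^H)=\mathbb E\sum_t\Big[(v_t^HRv_t)(g_t^HPg_t)+\bar d_t^{\,2}(v_t^HK^Hg_t)^2\Big],\tag{11}$$
$$\mathbb EQ=\mathbb E\sum_t\Big[\big(\|y_t\|^2-y_t^HZ_2Kv_t\big)g_t^HPg_t+\bar d_t^{\,2}(y_t^HZ_2Pg_t)(v_t^HK^Hg_t)\Big].\tag{12}$$

**The terms containing $\bar d_t^{\,2}$.** Apply Lemma 3 to $\sum_t\bar d_t^{\,2}(\bar w_t\otimes g_t)(\bar v_t\otimes g_t)^T$. By (6) and $\|g_t\|\le1$, we may take $\nu=2\tau b$. By (4), with probability at least $1-n^{-10}$,
$$\Big|\sum_t\bar d_t^{\,2}(w_t^H\Lambda g_t)(v_t^H\Lambda'g_t)\Big|\le\frac{\zeta p}l\|\Lambda\|_F\|\Lambda'\|_F\quad\text{for all }\Lambda,\Lambda'.\tag{13}$$
As $v_t$ and $y_t$ are blocks of $w_t$, this covers the corresponding sums in (11) and (12). These sums are always bounded by $\|K\|_F^2\le2n^2$ and $\|X_2\|_F\|Z_2\|_2\|K\|_F\le3n^3$, respectively. The event on which (13) fails thus contributes at most $3n^{-7}\le\zeta$ to either expectation.

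**The bound for $\rho_s$.** The left side of (11) is at most $r$. Using (7), (10) and (13), we obtain
$$rl+\zeta l\ge\mathbb E\Big[(p'+s\rho_s)\rho_s-\zeta p\sqrt{(p'+s\rho_s)\rho_s/s}-\zeta p\,\rho_s\Big].$$
For $x\ge0$, our choice of parameters gives $\zeta p\sqrt{x/s}=\varepsilon l\sqrt{\eta x}\le\varepsilon x+\varepsilon l^2$. Since $p'\ge(1-3\varepsilon)p$ and $r\le k+\varepsilon l$, it follows that
$$(1-5\varepsilon)\,p\,\mathbb E\rho_s\le kl+3\varepsilon l^2 .$$
This proves the first claim.

**The bound for $\psi_s$.** Put $\Psi=(p/l^2)\,\mathbb E\psi_s$, which is finite. We have $\rho_{s/2}\le2\rho_s$ and $\psi_{s/2}\le4\psi_s$. For both values of $u$, therefore,
$$\mathbb E\rho_u\le Cl^2/p,\qquad\mathbb E\operatorname{tr}P_u\le Cp,\qquad\mathbb E\psi_u\le4\Psi l^2/p .$$
Moreover, $\sum_ty_t^HZ_2Kv_t=0$ because $X_2V=0$, and $\|Z_2P\|_F^2\le Q$. Inserting (7) and (13) into (12), and using the Cauchy–Schwarz inequality, gives
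$$\begin{aligned}\Big|\mathbb EQ_u-\frac{\|X_2\|_F^2}l\mathbb E\operatorname{tr}P_u\Big|&\le\frac{\zeta p}l\,\mathbb E\Big[\|P_u\|_F\big(\sqrt l+\sqrt{\psi_u}\big)+\sqrt{Q_u\rho_u}\Big]+\zeta\\&\le C\zeta\Big(p+p\sqrt\Psi+\sqrt{p\,\mathbb EQ_u}\Big).\end{aligned}$$
This implies $\mathbb EQ_u\le Cp(1+\sqrt\Psi)$. Hence the right side is at most $C\zeta p(1+\sqrt\Psi)$.

On an eigenvalue $x$ of $Z_1^HZ_1$, the matrix $\frac2s(P_s-P_{s/2})$ takes the value $x/((x+s)(x+s/2))$. This value lies between $x/(x+s)^2$ and $\mathbf 1\{x>0\}/(x+s)$. Therefore
$$\psi_s\le\frac2s(Q_s-Q_{s/2}),\qquad\frac2s\operatorname{tr}(P_s-P_{s/2})\le\rho_s .$$
Subtract the estimates for the two values of $u$. Since $\zeta p/s=\varepsilon l^2/p$ and $\|X_2\|_F^2\le(1+\varepsilon)l$, we find
$$\Psi\le(1+\varepsilon)\frac p{l^2}\mathbb E\rho_s+C\varepsilon(1+\sqrt\Psi)\le\frac kl+C\varepsilon(1+\sqrt\Psi).$$
Thus $\Psi\le k/l+C\varepsilon$, which is the second claim. ∎

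### 4.3 Error Bounds

We first state the result for an arbitrary matrix with small leverage scores. The event $\mathcal E$ below may depend on the auxiliary variables $h_j$.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$, $k,p\ge1$, $l=k+p\le n$ and $T>0$. Suppose that the ridge leverage scores for $\lambda=T/l$ satisfy
$$\tau_0\le\frac{c\,\varepsilon^{20}(p/l)^3}{\log^{12}n}.$$
Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\varepsilon$ such that, for every $q\ge0$, Algorithm 1 satisfies
$$\mathbb E[e_{\rm proj}\mathbf 1_{\mathcal E}]\le(1+\varepsilon)\Big(1+\frac kp\Big)T.\tag{14}$$

*Proof.* It suffices to assume (3) with small $\varepsilon$ and to prove both conclusions with $C\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ then gives the statement. We use the notation of Section 4.2.

**Reduction to a right inverse.** Suppose that $M\in\mathbb C^{n\times r}$ has its columns in the range of $\Omega$ and satisfies $V^HM=I$. Let $M'$ and $V'$ contain the first $k'$ columns of $M$ and $V$, and let $\Sigma'=\operatorname{diag}(\sigma_1,\dots,\sigma_{k'})$. As in the usual structural bound [6, 19], insert
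$$\hat X=\Sigma^{2q+1}\hat V^HM'(\Sigma')^{-2q}(V')^H$$
into (1). Its first $r$ rows agree with those of the rank-$k'$ truncated SVD of $X_c$. Its other rows lie in the row space of $(V')^H$. Their Frobenius norm is at most $\|X_2M\|_F$, because $\sigma_{r+1}\le\sigma_{k'}$. By (5),
$$e_{\rm proj}\le(1+\varepsilon)l+\|X_2M\|_F^2.\tag{15}$$
It remains to construct a suitable $M$.

**The well-sampled directions.** Fix frequencies as in Lemma 5. Let $\Pi$ be the spectral projector of $Z_1Z_1^H$ for the interval $[0,s/\varepsilon]$, and let $m=\operatorname{rank}\Pi$. Since $m\le2s\rho_s/\varepsilon$, Lemma 6 and Markov's inequality give
$$m\le\eta p/\varepsilon^2\tag{16}$$
with probability at least $1-C\varepsilon$.

Put $M_0=\Omega_0Z_1^\dagger(I-\Pi)$. The identity $Z_1^\dagger(I-\Pi)=K_s\big(I+s(Z_1Z_1^H)^\dagger\big)(I-\Pi)$ shows that
$$V^HM_0=I-\Pi,\qquad\|X_2M_0\|_F^2\le(1+\varepsilon)^2\psi_s.\tag{17}$$
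If $m=0$, we take $M=M_0$.

**The exceptional directions.** Let $\beta=\varepsilon^{-3}\log^4n$. By Lemma 4 and Markov's inequality, with probability at least $1-C\varepsilon$,
$$\|V^HDF_{\mathcal S}\|_2\le\varepsilon\quad\text{for all }|\mathcal S|\le n/\beta.\tag{18}$$
Fix phases satisfying (16) and (18), and suppose $m\ge1$. Then (16) forces $\varepsilon p\ge1$. Hence $p_1\ge\varepsilon p/2$ and
$$\frac{p_1}{m\beta}\ge\frac{\log n}{2\varepsilon}.\tag{19}$$

The vectors $z_h=\Pi V^Hf_h$ satisfy $n^{-1}\sum_hz_hz_h^H=\Pi$. The set $\mathcal S=\{h:\|z_h\|^2>m\beta\}$ therefore has at most $n/\beta$ elements. Put $\tilde z_h=z_h\mathbf 1\{h\notin\mathcal S\}$. By (18), $n^{-1}\sum_h\tilde z_h\tilde z_h^H\succeq(1-\varepsilon^2)\Pi$.

The reserved frequencies are independent of everything fixed so far. Summing over them, define
$$B=\frac1{p_1}\sum_j\tilde z_{h_j}\tilde z_{h_j}^H,\qquad M_1=\frac1{p_1}\sum_jf_{h_j}\tilde z_{h_j}^H .$$
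By Lemma 2 on the range of $\Pi$ and by (19), we have $B\succeq\Pi/2$ with probability at least $1-\varepsilon$. On this event, set
$$M=M_0+(I-M_0V^H)M_1B^\dagger .$$
Its columns lie in the range of $\Omega$. Since $\Pi V^HM_1=B$, we have $V^HM=I$.

With $\tilde X=X_2-X_2M_0V^H$, we can write $X_2M=X_2M_0+\tilde XM_1B^\dagger$. The two terms have orthogonal row spaces, so
$$\|X_2M\|_F^2\le\|X_2M_0\|_F^2+4\|\tilde XM_1\|_F^2 .$$
The matrix $\tilde XM_1$ is an average of $p_1$ independent copies of $\tilde Xf_h\tilde z_h^H$. Because $\tilde XV\Pi=0$, their mean is $-\tilde XDF_{\mathcal S}(V^HDF_{\mathcal S})^H\Pi$. By (18), this mean has Frobenius norm at most $\varepsilon\|\tilde X\|_F$. The second moment of each copy is at most $m\beta\|\tilde X\|_F^2$. Averaging over the reserved frequencies thus gives
$$\mathbb E\|\tilde XM_1\|_F^2\le\Big(\varepsilon^2+\frac{m\beta}{p_1}\Big)\|\tilde X\|_F^2\le C\varepsilon\big(\|X_2\|_F^2+\|X_2M_0\|_F^2\big).$$

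**Conclusion.** Let $\mathcal E$ be the event on which (7), (16) and (18) hold and, if $m\ge1$, also $B\succeq\Pi/2$. Then $\mathbb P(\mathcal E)\ge1-C\varepsilon$. Combining the last two displays with (15), (17) and Lemma 6, we obtain
$$\mathbb E[e_{\rm proj}\mathbf 1_{\mathcal E}]\le(1+C\varepsilon)\Big(l+(k+C\varepsilon l)\frac lp\Big)\le(1+C\varepsilon)\frac lp\,T.\qquad∎$$

Together with Section 3, this answers the question from the introduction.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let the snapshots have stability constant $\kappa$, and let $\varepsilon\in(0,1)$, $k,p\ge1$, $l=k+p\le n$ and $T>0$. If
$$n_t\ge C\varepsilon^{-20}\,\kappa\,l\Big(\frac lp\Big)^3\log\Big(1+\frac{\|X_s\|_F^2}T\Big)\log^{12}n,\tag{20}$$
then (14) holds for every $q\ge0$ on an event $\mathcal E$ of probability at least $1-\varepsilon$. In particular, for every $\delta\in(0,1)$,
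$$e_{\rm proj}\le\Big(1+\frac{k+2\varepsilon l}{p\,\delta}\Big)T\quad\text{with probability at least }1-\varepsilon-\delta .$$

*Proof.* Take $\lambda=T/l$. The terms with $j>k$ in Proposition 1 sum to at most $T/\lambda=l$. By concavity, the first $k$ terms sum to at most
$$k\log\Big(1+\frac{l\|X_s\|_F^2}{kT}\Big)\le l\log\Big(1+\frac{\|X_s\|_F^2}T\Big).$$
Thus (20) implies the hypothesis of Theorem 1. Finally, (14) gives $\mathbb E[(e_{\rm proj}-T)\mathbf 1_{\mathcal E}]\le(k+2\varepsilon l)T/p$. Markov's inequality applies because $e_{\rm proj}\ge T$. ∎

Condition (20) relates the oversampling parameter to the time discretization. For fixed $\varepsilon$, it allows
$$\frac pl\approx\Big(\frac{\kappa l}{n_t}\Big)^{1/3}$$
up to logarithmic factors. The state dimension $N$ does not appear explicitly, and the number of trajectories enters only through logarithms. Unlike the constant in [1], the error factor does not grow with $n$.

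**Remark.** A large number of snapshots alone is not enough. Let $k$ divide $n$, let $n\ge k^2$, and let the nonzero rows of $X_c$ be the $k$ unit vectors supported at the multiples of $n/k$. Columns of $X_c\Omega$ whose frequencies agree modulo $k$ are equal. Recovering this rank-$k$ matrix requires all $k$ residues, and hence a sample of order $k\log k$, as in [6, Remark 11.2]. Proposition 1 excludes this concentration in time for long trajectories.

## 5 Sharpness of the Quasi-optimality Constant

Since the dynamics reduce the required oversampling, one might expect them to reduce the constant as well. The following example shows that they need not.

**Proposition 2.** Fix $k,p\ge1$, $q=0$ and $C_0<1+k/p$. There exist $\varepsilon_0>0$ and single trajectories with $\kappa=1$, $n_t=n\to\infty$ and bounded $\|X_s\|_F^2/T$ such that
$$\liminf_{n\to\infty}\mathbb E[e_{\rm proj}\mathbf 1_{\mathcal E_n}]/T>C_0$$
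for all events $\mathcal E_n$ of probability at least $1-\varepsilon_0$.

*Proof.* Sample $n$ uncoupled oscillators with Hamiltonian $\sum_{j=1}^n\frac{\pi j}n(q_j^2+p_j^2)$ at integer times. Their flow is orthogonal. For a fixed $a>0$, choose the amplitudes so that
$$(X_c)_{jt}=\sigma_j\,\omega^{jt}/\sqrt n,\qquad\sigma_j^2=a\,\mathbf 1\{j\le k\}+1/n .$$
Then $T\to1$, $\|X_s\|_F^2=1+ak$, and $G:=X_c^HX_c=aVV^H+I/n$, where $V$ contains the first $k$ right singular vectors.

Put $\Theta=DFR$ and $Z=\sqrt n\,V^H\Theta$. The error $e_{\rm proj}$ is at least the error of projecting onto the whole range of $Y$. The latter equals
$$\operatorname{tr}G-\operatorname{tr}\big[(\Theta^HG\Theta)^{-1}\Theta^HG^2\Theta\big]=1+\operatorname{tr}(ZZ^H+a^{-1}I)^{-1}+O(l/n),$$
and it is bounded by $1+ak$.

The entries of $Z$ are $n^{-1/2}\sum_td_t\omega^{t(j+h)}$, where $j\le k$ and $h$ is a sampled frequency. With probability tending to one, the $kl$ numbers $j+h$ are distinct modulo $n$. By the central limit theorem, $Z$ then converges in distribution to a standard complex Gaussian matrix $Z_\infty\in\mathbb C^{k\times l}$. The limit inferior in the statement is therefore at least
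$$1+\mathbb E\operatorname{tr}(Z_\infty Z_\infty^H+a^{-1}I)^{-1}-\varepsilon_0(1+ak).$$
As $a\to\infty$, the expectation increases to the complex inverse Wishart moment $k/(l-k)=k/p$. It remains to choose first $a$ large and then $\varepsilon_0$ small. ∎

For every fixed $\varepsilon$, these trajectories satisfy (20) once $n$ is large. The factor $1+k/p$ in Theorem 2 therefore cannot be replaced by a smaller one for $q=0$.

## 6 Conclusion and Outlook

Sufficiently long trajectories of power-bounded or wave-type linear Hamiltonian systems have small leverage scores. On such data, the rcSVD with the plain SRFT attains the Gaussian quasi-optimality constant up to a factor $1+\varepsilon$, outside an event of probability $\varepsilon$, even with a single additional column.

The result concerns orders of growth. The powers of $1/\varepsilon$ and $\log n$ in (20) are too large to certify the particular experiment in [1], and we do not claim that the exponent $3$ is optimal. Finding the shortest admissible trajectories remains open. Nonlinear systems are a further direction: Theorem 1 applies to arbitrary snapshots, so only a counterpart of Proposition 1 is needed.
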